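# ASYMPTOTIC THEORY OF THE BRADLEY–TERRY MODEL WHEN THE SCHEDULE DEPENDS ON THE RESULTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large-network theory for the Bradley–Terry model usually takes the comparison graph to be independent of the outcomes. We let each pair be chosen as an arbitrary function of earlier results, with a number of games polynomial in the number $n$ of subjects. For arbitrary merits, the maximum likelihood estimate has uniform error $O((\log n)^{3/2}/\sqrt\lambda)$, provided the spectral gap $\lambda$ of the observed information exceeds a multiple of $\log n$. Truncated at one, this rate is minimax, even for bounded merit ratios, a single pair of subjects and a known scheduling rule. The threshold for consistency over all schedules is therefore $(\log n)^3$. If the comparison graph must nearly copy an Erdős–Rényi graph with mean degree between $(\log n)^2$ and $n^{1/50}$, and merit ratios are bounded, the minimax rate is exactly the one obtained by Han, Ye, Tan and Chen (2020), again truncated at one. The order of play can repair this loss. Suppose that merit ratios are bounded, pairs are seldom repeated, and a closing part of the schedule mixes well. An estimator that replays the closing games backwards then attains the classical uniform rate once the number of games per subject is of larger order than $\log n$. With a consistent pilot estimate and stable information, it is asymptotically normal with the classical variance.

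*Key words and phrases.* Bradley–Terry model, adaptive design, sparsity, uniform consistency, minimax lower bound, asymptotic normality.

## 1. Introduction

Why have two tennis champions met so often? Why do the leaders of a chess tournament face each other in the last round? Why does a game server offer a stronger opponent after a winning streak? In each case earlier results decide who is compared with whom. Can the merits estimated from such a network be trusted, and how sparse may the network be?

In the model of Bradley and Terry (1952), subject $i$ has a merit $u_i>0$ and defeats subject $j$ with probability $u_i/(u_i+u_j)$. Simons and Yao (1999) proved uniform consistency and asymptotic normality of the maximum likelihood estimate (MLE) for round robins with a growing number $n$ of subjects. Han, Ye, Tan and Chen (2020) treated the Erdős–Rényi graph $G(n,p_n)$. For bounded merit ratios, they bounded the uniform error by a multiple of

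$$\Delta_n=\frac{\log n}{\log (np_n)}\sqrt{\frac{\log n}{np_n}}. \tag{1.1}$$

The first factor is the length of a chain of subjects used in their proof. Chen, Gao and Zhang (2022) removed it, and Gao, Shen and Zhang (2023) obtained normality at polylogarithmic degrees. For a general fixed graph with spectral gap $\lambda\gg(\log n)^2$, Han, Luo and Xu (2026) bound the error by a multiple of $\sqrt{\log n/\lambda}+(\log n)^2/\lambda$, again for bounded ratios.

All these theorems take the graph to be independent of the results. Yet the application in Han et al. (2020) is to professional tennis, where a player advances only by winning. This paper drops the independence and makes three contributions.

First, we find the minimax uniform error over all schedules. Its order is $\min\{1,(\log n)^{3/2}/\sqrt\lambda\}$, and the MLE attains it. Thus, when $(\log n)^2\ll\lambda\ll(\log n)^3$, every fixed design gives consistency, while some result-dependent schedules defeat every estimator.

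Second, we show that the extra factor in (1.1) has a statistical meaning. In the sparse range, $\min\{1,\Delta_n\}$ is the minimax error when the shape of the graph is essentially Erdős–Rényi and the results may decide who occupies which vertex.

Third, we construct an estimator that uses the order of the games. Under a condition on the closing games that can be checked from the data, it recovers the classical rate and, with some further assumptions, the classical limit law. It needs no knowledge of the scheduling rule and no randomization in it. We exhibit schedules on which it has a better rate than the MLE.

The closest earlier work is by Yang and Ma (2026). They prove the upper bound $CM_n(\log n)^{3/2}/\sqrt\lambda$, where $M_n$ is the largest merit ratio and $\lambda$ is the gap of the unweighted graph. They cover fixed designs, and one result-dependent batch of games added to a fixed design whose gap is at least $CM_n^2\log n$. Our upper bound uses their halving of level sets, and extends the conclusion to fully sequential schedules and unrestricted merits. The lower bounds and the new estimator are the main novelties here.

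In linear regression, adaptive designs have been studied since Lai and Wei (1982). There the mean squared error of one coordinate can be inflated by a factor of the order of the dimension (Khamaru et al. (2021), Lin et al. (2023)). Our results show that for paired comparisons the price is logarithmic in $n$.

Section 2 states the results, Section 3 gives three applications and Section 4 discusses limitations. The proofs are in the appendices.

## 2. Main results

The subjects are $0,\dots,n-1$, with $n\ge3$. Put $\theta_i=\log u_i$, $M_n=\max_{i,j}u_i/u_j$ and $\sigma(x)=1/(1+e^{-x})$. Game $t$ is played between distinct subjects $i_t$ and $j_t$, and $y_t$ is the indicator that $i_t$ wins. Write $\nabla_tf=f_{i_t}-f_{j_t}$ for $f\in\mathbb R^n$.

Let $\mathcal F_t$ contain the first $t$ games and any external randomization. We assume that $(i_t,j_t)$ is $\mathcal F_{t-1}$-measurable and that

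$$P(y_t=1\mid\mathcal F_{t-1})=\sigma(\nabla_t\theta). \tag{2.1}$$

The number of games is a stopping time bounded by a nonrandom $N\ge n$. Any such rule for choosing pairs is called a *schedule*. In asymptotic statements $\log N=O(\log n)$.

The likelihood has its usual form. By Zermelo (1929) and Ford (1957), the MLE $\hat\theta$ exists, uniquely up to a shift, exactly under the following condition.

**Condition A.** However the subjects are split into two nonempty groups, each group has at least one win against the other.

The observed information is the quadratic form

$$V(f)=\sum_tw_t(\nabla_tf)^2,\qquad w_t=\sigma'(\nabla_t\theta)\in[1/(4M_n),\,1/4].$$

Its spectral gap is $\lambda=\min\{V(f):\sum_if_i=0,\ \|f\|=1\}$, where $\|\cdot\|$ is the Euclidean norm. Replacing $\theta$ by $\hat\theta$ defines $\hat V$ and $\hat\lambda$. We measure error by $\operatorname{osc}(\hat\theta-\theta)$, where $\operatorname{osc}f=\max_if_i-\min_if_i$. Constants $c,C>0$ may depend on parameters declared fixed, such as a bound $M$ on $M_n$.

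### 2.1. Uniform consistency

**Theorem 2.1.** *For any merits and any schedule, with probability at least $1-3N^{-2}$ the following holds after every game. If $\lambda\ge400\log N$, then Condition A is satisfied and*

$$\operatorname{osc}(\hat\theta-\theta)\le60\log n\sqrt{\frac{\log N}{\lambda}}. \tag{2.2}$$

*If Condition A is satisfied and $\hat\lambda\ge400\log N$, then (2.2) holds with $\hat\lambda$ in place of $\lambda$.*

**Remark 1.** The second statement gives confidence intervals that hold for all pairs and all times at once. They require no knowledge of the schedule or of $M_n$.

### 2.2. Minimax lower bounds

An *estimator* may use the whole ordered record of the games, together with the scheduling rule. The schedules in the lower bounds below do not depend on the merits.

**Theorem 2.2.** *Fix $M>1$. For all large even $n$ and every integer $T\ge\log n$, there is a schedule with the following properties. Each subject plays at most $3T$ games, $\lambda\ge cT$ surely whenever $M_n\le M$, and every estimator $\hat\phi$ satisfies*

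$$\sup_{M_n\le M}P\left(|\hat\phi-(\theta_0-\theta_1)|\ge c\min\Big\{1,\frac{(\log n)^{3/2}}{\sqrt T}\Big\}\right)\ge\frac1{64}.$$

Hence a lower bound on $\lambda$ guarantees uniform consistency under all schedules if and only if its order exceeds $(\log n)^3$.

The schedule in Theorem 2.2 repeats pairs many times. The loss remains when no pair meets twice and the graph looks like a random one. Given a multigraph $G$ and a number $d$, we say that a schedule *$d$-follows* $G$ if its comparison graph is always isomorphic to $G$ with at most $d/10$ edges deleted at each vertex. As in a knockout bracket, the shape is set in advance and the results decide who fills which place.

**Theorem 2.3.** *Fix $M>1$ and let $d=np_n$ satisfy $(\log n)^2\le d\le n^{1/50}$. With probability tending to one, a graph $G$ drawn from $G(n,p_n)$ has both of the following properties.*

(i) *For every schedule that $d$-follows $G$ and all merits with $M_n\le M$, with probability at least $1-2n^{-3}$ the MLE exists and $\operatorname{osc}(\hat\theta-\theta)\le C\Delta_n$.*

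(ii) *There is a schedule that $d$-follows $G$ under which every estimator $\hat\phi$ satisfies*

$$\sup_{M_n\le M}P\big(|\hat\phi-(\theta_0-\theta_1)|\ge c\min\{1,\Delta_n\}\big)\ge1/64.$$

**Remark 2.** Part (i) is proved by the chaining argument of Han et al. (2020). Part (ii) shows that their condition $\Delta_n\to0$ is necessary in this setting. It also shows that the classical standard error, of order $d^{-1/2}$, is unattainable even for one prescribed pair.

The idea of the lower bounds is as follows. Many small teams first play internal games. In a few teams the leader appears better than the others by about $\sqrt{\log n/d}$, purely through luck. The schedule then links these teams in a tree of depth about $\log n/\log d$, so that the apparent advantages add up along the branches. The first stage is stopped when the evidence for real advantages just balances the number of ways in which they could have been selected. No estimator can then reliably tell luck from merit.

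### 2.3. Asymptotic normality

In the construction above, the games that reveal the merit of an opponent were played before that opponent was chosen. We now assess opponents through later games only. In this subsection $M_n\le M$ with $M$ fixed, and we normalize $\sum_iu_i=n$, so that $1/M\le u_i\le M$.

Split the games at a stopping time $\tau$ into a *main part* and a *closing part*, and choose $\eta\in(0,1/2]$. Give each subject one token. Go through the closing games *from the last to the first*, and in each game let the loser hand a fraction $\eta$ of its current holding to the winner. The final holdings are

$$x=\Pi\mathbf 1,\qquad \Pi=A_{\tau+1}A_{\tau+2}\cdots,\qquad A_t=I+\eta(e_{\mathrm{win}(t)}-e_{\mathrm{lose}(t)})e_{\mathrm{lose}(t)}^\top .$$

Let $\bar u\in[1/M,M]^n$ be a pilot vector determined before the main part. The choice $\bar u=\mathbf1$ is allowed. Put $c_t=1/(\bar u_{i_t}+\bar u_{j_t})$ and define

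$$\tilde u_i=\frac{\sum_{t\le\tau:\ i\text{ wins}}c_t\,x_{\mathrm{lose}(t)}}{\sum_{t\le\tau:\ i\text{ loses}}c_t}. \tag{2.3}$$

Like Condition A, the next condition can be verified from the data. It says that the initial allocation of tokens has been forgotten.

**Condition B.** Any two entries in the same row of $\Pi$ differ by at most $N^{-2}$.

**Lemma 1.** *Let the closing part consist of $J$ consecutive periods, delimited by stopping times. Suppose that in each period every subject plays at most $r$ games, and that for some $\rho>0$ and all $f$ with $\sum_if_i=0$,*

$$E\Big[\sum_{t\in\mathrm{period}}(\nabla_tf)^2\ \Big|\ \text{history before the period}\Big]\ge\rho r\|f\|^2. \tag{2.4}$$

*If $\eta=1/(2r)$ and $J\ge72M^2\rho^{-1}\log N$, then Condition B holds with probability at least $1-2M^2/N$.*

Inequality (2.4) holds, for instance, if the graph of each period is always an expander with gap $\rho r$, however it depends on the results.

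Let $v_{ii}$ be the sum of $w_t$ over the main games of subject $i$.

**Theorem 2.4.** *Let $M_n\le M$ and $d/\log n\to\infty$. Suppose that, with probability tending to one, Condition B holds, every subject plays at least $d$ main games, and no pair plays more than $T$ main games. The schedule is otherwise arbitrary.*

(i) *If $\eta T\le1$, then $\max_i|\tilde u_i/u_i-1|=O_p(\sqrt{\log n/d})$.*

(ii) *Suppose that $\eta T\to0$, $T/d\to0$ and $\max_i|\bar u_i/u_i-1|=o_p(1)$. Fix $k$, and suppose that $v_{ii}/\nu_i\to1$ in probability for $i<k$, where the $\nu_i$ are nonrandom and may depend on $n$. Then*

$$\big(\sqrt{v_{ii}}\,(\tilde u_i/u_i-1)\big)_{i<k}\ \Rightarrow\ N(0,I_k).$$

**Remark 3.** Under (ii), $\log(\tilde u_i/\tilde u_j)$ has asymptotic variance $1/v_{ii}+1/v_{jj}$, as in Simons and Yao (1999) and Han et al. (2020). Here $v_{ii}$ is the information that the main part would give on $\theta_i$ if all other merits were known. By (i), it may be evaluated at $\tilde u$. Part (i) also supplies the pilot, as Corollary 2 shows. The assumption on $v_{ii}$ is a scalar version of the stability condition of Lai and Wei (1982).

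**Remark 4.** The token exchange rests on the linear balance equations behind Rank Centrality (Negahban, Oh and Shah (2017)). Composing random maps backwards until the starting point is forgotten recalls Propp and Wilson (1996). Matrix products that give predictable weights were used in linear regression by Deshpande et al. (2018). The key fact here is that, under every schedule, $\Pi u$ has conditional mean $u$ given the main part and has small fluctuations (Lemma 5).

## 3. Examples

### 3.1. Knockout tournaments

Dependence on the results can also help, because it brings strong subjects together.

**Corollary 1.** *Fix $\alpha>1$, let $n$ be a power of two and let $u_i=(i+1)^{-\alpha}$, so that $M_n=n^\alpha$. Play $m$ independent knockout tournaments with uniformly random draws, where $m/(\log n)^3\to\infty$ and $\log m=O(\log n)$. Then $\operatorname{osc}(\hat\theta-\theta)=O_p((\log n)^{3/2}/\sqrt m)=o_p(1)$.*

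Slightly more than $n(\log n)^3$ games therefore suffice. By comparison, let every pair meet a fixed number $T$ of times. The best subject is then undefeated with probability $\prod_{k=2}^n(1+k^{-\alpha})^{-T}\ge e^{-T/(\alpha-1)}$, and on that event the MLE does not exist.

### 3.2. Leagues

A *round* is a perfect matching of the subjects. In the rest of this section $n$ is even.

**Corollary 2.** *Fix $M$, $r_0$ and $\rho$, and let $M_n\le M$. Let a season consist of $d$ rounds, arranged in blocks of $r_0$ rounds that each satisfy (2.4) with $r=r_0$. Suppose that no pair meets more than $T$ times and that $d/(T\log n)\to\infty$. Then an estimator of the form (2.3) has uniform error $O_p(\sqrt{\log n/d})$. It also has the limit law of Theorem 2.4(ii), with $v_{ii}$ computed from the whole season, provided these $v_{ii}$ satisfy $v_{ii}/\nu_i\to1$ in probability for $i<k$.*

For example, (2.4) holds with $r_0=1$ if in each round every pair has conditional probability at least $\rho/n$ of meeting.

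### 3.3. A schedule on which the MLE is suboptimal

**Corollary 3.** *In the setting of Theorem 2.3, assume $\Delta_n=O(1)$. Follow the schedule of part (ii) by $\lceil C\log n\rceil$ independent uniformly random rounds, with $C$ a large constant. Then (2.3), with $\bar u=\mathbf1$ and $\eta=1/2$, has uniform error $O_p(\sqrt{\log n/d})$ for all merits with $M_n\le M$. For some such merits, the MLE based on all the games has error at least $c\Delta_n$ with probability at least $1/100$.*

The ratio of the two rates is $\log n/\log d$, which diverges when $d=n^{o(1)}$.

## 4. Discussion

When results may steer the schedule, the spectral gap needed for uniform consistency is $(\log n)^3$ in the worst case. If merit ratios are bounded, repeats are few and the closing games mix, any number of games per subject of larger order than $\log n$ is enough, for an estimator that uses the order of play.

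The schedules in our lower bounds are artificial. We do not claim that the Swiss system or the tennis tour suffers the same loss, and the exact behavior of the MLE for those rules is left open. Theorem 2.4 requires bounded merit ratios, and we have not optimized its dependence on $M$. All the results concern merits that are constant in time.

## APPENDIX A: PROOF OF UNIFORM CONSISTENCY

Put $\varepsilon_t=y_t-\sigma(\nabla_t\theta)$ and $\xi(f)=\sum_t\varepsilon_t\nabla_tf$. The likelihood equations are equivalent to

$$\xi(f)=\sum_t\{\sigma(\nabla_t\hat\theta)-\sigma(\nabla_t\theta)\}\nabla_tf\quad\text{for all }f. \tag{A.1}$$

Since $\sigma'(x+z)\ge\sigma'(x)e^{-|z|}$,

$$|\sigma(x+z)-\sigma(x)|\ge\tfrac12\sigma'(x)\min\{|z|,1\}. \tag{A.2}$$

If Condition A fails, some nonempty set $S$ with $|S|\le n/2$ won all, or lost all, of its games against $S^c$. Since $|\varepsilon_t|\ge w_t$, this gives

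$$|\xi(\mathbf1_S)|\ge V(\mathbf1_S). \tag{A.3}$$

We need two lemmas, which are proved after the theorems.

**Lemma 2.** *With probability at least $1-3N^{-2}$, after every game and for all $f\in[0,1]^n$,*

$$|\xi(f)|\le V(f)/4+24\,|\operatorname{supp}f|\log N.$$

**Lemma 3.** *Let $2\le d\le n$, and let a graph on the subjects satisfy*

$$e(S,U^c)\ge d|S|/7\quad\text{whenever }S\subset U\text{ and }|U|\le\min\{d^{1/3}|S|,\,n/2\}, \tag{A.4}$$

*where $e(\cdot,\cdot)$ counts edges between two sets. Suppose that $\operatorname{osc}\theta'\le\log M'$, that $0<b\le d/(112M')$, and that for all $i$,*

$$\Big|\sum_{j\sim i}\{\sigma(\theta''_i-\theta''_j)-\sigma(\theta'_i-\theta'_j)\}\Big|\le b.$$

*Then $\operatorname{osc}(\theta''-\theta')\le CM'(b/d)\log n/\log d$, with $C$ absolute.*

**A.1. Proof of Theorem 2.1.** Work on the event of Lemma 2. If $|\operatorname{supp}f|\le n/2$, the Cauchy–Schwarz inequality gives $V(f)\ge\lambda\|f\|^2/2$, and likewise for $\hat V$ and $\hat\lambda$.

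*Step 1.* If Condition A fails, (A.3) and Lemma 2 give $\lambda|S|/2\le V(\mathbf1_S)\le32|S|\log N$. This is impossible when $\lambda\ge400\log N$.

*Step 2.* Assume Condition A. Put $\delta=\hat\theta-\theta$, $s(h)=|\{i:\delta_i>h\}|$ and $f_i=\min\{(\delta_i-h)_+,1\}$. Then $\nabla_tf\,\nabla_t\delta\ge0$ and $|\nabla_tf|\le\min\{|\nabla_t\delta|,1\}$. Apply (A.2) at $x=\nabla_t\theta$ and at $x=\nabla_t\hat\theta$. With (A.1), this gives

$$\xi(f)\ge\tfrac12\max\{V(f),\hat V(f)\}.$$

Lemma 2 now yields, in turn, $V(f)\le96s(h)\log N$, $\xi(f)\le48s(h)\log N$ and $\hat V(f)\le96s(h)\log N$.

*Step 3.* Let $\lambda^*=\max\{\lambda,\hat\lambda\}\ge400\log N$ and $a=20\sqrt{\log N/\lambda^*}\le1$. Then $\|f\|^2\ge a^2s(h+a)$. So, whenever $s(h)\le n/2$,

$$s(h+a)\le\frac{192\log N}{\lambda^*a^2}\,s(h)\le\frac{s(h)}2.$$

Starting at a median of $\delta$, the level set is empty after $\lfloor\log_2n\rfloor$ steps. The same argument applies to $-\delta$. Hence $\operatorname{osc}\delta\le2a\log_2n$, which proves both statements. □

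**A.2. Proof of Theorem 2.3(i).** By Chernoff's bound, with probability tending to one all degrees of $G$ lie in $[3d/4,2d]$.

For $S\subset U$ as in (A.4) with $|S|=s$, the count $e(S,U^c)$ is binomial with mean at least $ds/2$. It is therefore below $ds/4$ with probability at most $e^{-ds/16}$. There are at most $\exp(3d^{1/3}s\log n)$ such pairs, and $d^{1/3}\log n\le d^{5/6}$. A union bound shows that, with probability tending to one, all these counts are at least $ds/4$. After at most $d/10$ edges are deleted at each vertex, (A.4) still holds.

Fix such a $G$ and a schedule that $d$-follows it. Each subject plays at most $2d$ games. By the Azuma–Hoeffding inequality, with probability at least $1-2n^{-3}$,

$$\max_i|\xi(e_i)|\le b:=2\sqrt{d\log n}=o(d).$$

If Condition A failed, (A.3) and (A.4) with $U=S$ would give $b|S|\ge d|S|/(28M)$, which is false for large $n$. Thus the MLE exists. By (A.1), Lemma 3 applies with $\theta'=\theta$ and $\theta''=\hat\theta$, and gives the result. □

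**A.3. Proof of Lemma 2.** Fix $g\in[0,1]^n$. Since $e^z\le1+z+z^2$ for $|z|\le1$, both processes $\exp\{\pm\xi(g)-V(g)\}$ are supermartingales.

At most $N^{2s}$ vectors in $\{0,1/N,\dots,1\}^n$ have support of size $s$. By Ville's maximal inequality, all vectors of this grid satisfy

$$|\xi(g)|\le V(g)+4|\operatorname{supp}g|\log N$$

at all times, except on an event of probability at most $2\sum_{s\ge1}N^{-2s}\le3N^{-2}$.

Round a nonzero $f\in[0,1]^n$ down to a grid vector $g$. Then $|\nabla_tf-\nabla_tg|\le1/N$, so $|\xi(f)-\xi(g)|\le1$ and $V(g)\le V(f)+1/2$. It follows that $|\xi(f)|\le V(f)+6|\operatorname{supp}f|\log N$. Apply this inequality to $f/4$. □

**A.4. Proof of Lemma 3.** Put $\delta=\theta''-\theta'$ and $a=112M'b/d\le1$. Let $S=\{\delta\ge h\}$ be nonempty and let $U=\{\delta\ge h-a\}$.

Add the sums in the hypothesis over $i\in S$. Edges inside $S$ cancel, and edges leaving $S$ contribute nonnegative terms. By (A.2), each edge from $S$ to $U^c$ contributes at least $a/(8M')$. Thus

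$$e(S,U^c)\le8M'b|S|/a=d|S|/14,$$

and (A.4) forces $|U|>\min\{d^{1/3}|S|,n/2\}$.

Iterating from $h=\max_i\delta_i$, more than $n/2$ coordinates of $\delta$ lie within $a\lceil3\log n/\log d\rceil$ of the maximum. The same holds for the minimum, and the two sets intersect. □

## APPENDIX B: PROOF OF THE LOWER BOUNDS

Both lower bounds follow from one construction. Its stopping rule is modeled on variable-length random coding with feedback (see Polyanskiy, Poor and Verdú (2011)).

**Lemma 4.** *Fix $M>1$. Let $H$ be a simple graph on $n$ vertices with degrees between $3$ and $D$. Let $T,K\ge1$ be integers and let $d\ge\log n$. Assume that*

(a) *$d/2\le T(\deg v-1)\le2d$ for every vertex $v$;*

(b) *$D^{2K+2}\le n^{1/10}$;*

(c) *for at least $n/2$ vertices, the ball of radius $2K$ induces a tree.*

*Let $G$ be $H$ with each edge repeated $T$ times, and put*

$$\gamma=\min\Big\{\frac13\sqrt{\frac{\log n}d},\ \frac{\log M}K\Big\}.$$

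*For $n\ge n_0(M)$, there is a schedule that $d$-follows $G$, does not depend on the merits, and under which every estimator satisfies*

$$\sup_{M_n\le M}P\big(|\hat\phi-(\theta_0-\theta_1)|\ge K\gamma/2\big)\ge1/64.$$

**B.1. Proof of Theorems 2.2 and 2.3(ii).** In both cases take $K=\lfloor\log n/(20\log D)\rfloor-1$, which gives (b).

A ball of radius $2K$ that does not induce a tree contains a cycle of length at most $4K+1$. Each cycle lies in at most $D^{2K+1}\le n^{1/10}$ such balls. If the expected number of cycles of length $l\le4K+1$ is $O(D^l)$, their expected total is $O(n^{1/5})$. Markov's inequality then gives (c) with probability tending to one.

For Theorem 2.2, let $H$ be a uniformly random cubic graph, with $D=3$ and $d=2T$. The cycle bound is the standard count in the configuration model (Bollobás (2001)). By Friedman (2008), the second adjacency eigenvalue is at most $2\sqrt2+0.01$ with probability tending to one. So we may fix an $H$ that satisfies (c) and has Laplacian gap at least $1/10$. Every edge keeps at least $4T/5$ games, whence $\lambda\ge T/(50M)$. Finally, $K$ is of order $\log n$.

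For Theorem 2.3(ii), let $H=G$, $T=1$ and $D=2d$. The degree bounds in Section A.2 give (a), and the expected number of cycles of length $l$ is at most $d^l$. Since $d\le n^{1/50}$, we have $K\ge1$, and $K$ is of order $\log n/\log d$. Thus $K\gamma\ge c\min\{1,\Delta_n\}$. □

**B.2. Proof of Lemma 4.**

*Step 1: stars and decoys.* Let $B$ consist of the $\lceil n^{4/5}\rceil$ vertices of highest degree, with ties broken arbitrarily. At most $2n^{9/10}$ vertices are within distance $2K+1$ of $B$. By (c), some other vertex $o$ has a ball of radius $2K$ that induces a tree. Root this tree at $o$.

Each vertex of odd depth forms a *star* with its children. The stars are disjoint. Number them $s=1,\dots,q$, and note that $2^K\le q\le n^{1/10}$.

Give height $(K-k)\gamma$ to the vertices of the ball at depths $2k$ and $2k+1$, and height $0$ to all vertices outside the ball. The center of each star is then higher than its leaves by $\gamma$. Every other edge of $H$ joins vertices of equal height.

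Put $m=\lfloor\sqrt n\rfloor$. Choosing greedily, we find at least $|B|/D^3\ge qm$ vertices of $B$ with disjoint closed neighborhoods. These neighborhoods avoid the ball, and the degree of each vertex of $B$ is at least that of every vertex in the ball. We can therefore assign to each star $m-1$ *decoys*. A decoy is a subgraph of $H$ outside the ball that is a star with the same number of leaves, and all decoys are vertex-disjoint. The ball and the decoys cover $o(n)$ vertices.

*Step 2: hypotheses.* Seat the subjects on the vertices, with subject $0$ at $o$ and subject $1$ outside the ball and the decoys. The subjects on star $s$ form team $(s,1)$. Those on its decoys form teams $(s,2),\dots,(s,m)$.

For a word $\omega\in\{1,\dots,m\}^q$, let $\pi_\omega$ be the seating that exchanges teams $(s,1)$ and $(s,\omega_s)$ for every $s$, center with center and leaves with leaves. Call the teams $(s,\omega_s)$ the teams of $\omega$. Let $\theta^\omega_i$ be the height of the seat of $i$ under $\pi_\omega$. Then

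$$\theta^\omega_0-\theta^\omega_1=\operatorname{osc}\theta^\omega=K\gamma\le\log M.$$

Team $(s,j)$ has $g_s\in[d/2,2d]$ *team games*, namely $T$ between its center and each leaf. These correspond to edges of $G$ under every seating $\pi_\omega$. Under $\theta^\omega$, the center of a team of $\omega$ wins each of its team games with probability $\sigma(\gamma)$. All other games prescribed by $G$ and $\pi_\omega$, including the other team games, are fair.

*Step 3: the schedule.* Call $\lfloor g_s/20\rfloor$ games of each team optional and the others compulsory. Put

$$G_1=\sum_s(g_s-\lfloor g_s/20\rfloor),\qquad G_2=\sum_sg_s.$$

Let $\kappa$ be the Kullback–Leibler divergence of Bernoulli$(\sigma(\gamma))$ from Bernoulli$(1/2)$. Pinsker's inequality gives $\kappa\ge c\gamma^2$. Since $q\ge2^K\ge K^2/2$ and $d\ge\log n$, for large $n$ we have

$$G_2-G_1\ge G_2/40,\qquad\gamma^2G_2\ge c\log n. \tag{B.1}$$

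Put $R=\lceil\exp\{\kappa(G_1+G_2)/2\}\rceil$. Take words $\omega(1),\dots,\omega(R)$, to be specified in Step 4. Write $P_a$ for the law under $\theta^{\omega(a)}$ and $P_0$ for the law under $\theta=0$. Let $L_a$ be the likelihood ratio of $P_a$ to $P_0$ for the games played so far.

Play the team games of all teams in a fixed order, with all compulsory games first. Stop as soon as some $L_a\ge8R$.

If this happens and all compulsory games have been played, *select* the least such $a$. Adopt the seating $\pi_{\omega(a)}$, cancel the unplayed team games of the teams of $\omega(a)$, and play all other outstanding games of $G$. In every other case, keep the initial seating and play all outstanding games of $G$.

At most $g_s/20\le d/10$ games are canceled at any vertex, so the schedule $d$-follows $G$.

Let $E_a$ be the event that $a$ is selected. One game multiplies $L_a$ by less than $2$. On $E_a$, all games after the selection are fair under both $P_a$ and $P_0$. Thus, for the complete record,

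$$dP_a/dP_0\le16R\quad\text{on }E_a. \tag{B.2}$$

*Step 4: the true word is usually selected.* For this step, generate the results of all team games, whether or not the schedule stops earlier.

Under $P_a$, $\log L_a$ is a random walk indexed by the $G_2$ games of the teams of $\omega(a)$. Its steps have mean $\kappa$ and variance at most $\gamma^2/4$. By Kolmogorov's inequality and (B.1), it stays within $\kappa(G_2-G_1)/4$ of its mean, except with probability $O(1/(\gamma^2G_2))=o(1)$.

We have $\log(8R)=\kappa(G_1+G_2)/2+O(1)$ and $\kappa(G_2-G_1)\to\infty$. Hence, with probability $1-o(1)$ uniformly in $a$, $L_a$ stays below $8R$ during the compulsory games and reaches $8R$ during the optional ones.

Now let $b\ne a$. The process $L_b$ is a product of independent factors. Under $P_a$, the factor of a game has mean $1+\tanh^2(\gamma/2)\le e^{\gamma^2/4}$ if its team belongs to both words, and mean $1$ otherwise. So $\sum_{b\ne a}L_b$ is a submartingale, with final mean at most

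$$Z_a=\sum_{b\ne a}\chi^{|\{s:\ \omega_s(a)=\omega_s(b)\}|},\qquad\chi=e^{d\gamma^2/2}\le n^{1/18}.$$

For independent uniformly random words, $EZ_a\le R(1+\chi/m)^q\le2R$ when $n$ is large. Fix words for which $R^{-1}\sum_aZ_a\le2R$.

By Doob's inequality, the $P_a$-probability that some $L_b$ with $b\neq a$ reaches $8R$ is at most $1/4$ on average over $a$. Consequently,

$$R^{-1}\sum_aP_a(E_a)\ge3/4-o(1)\ge1/2. \tag{B.3}$$

*Step 5.* Let $F=\{\hat\phi>K\gamma/2\}$. If $P_a(F^c)\ge1/4$ for some $a$, the lemma holds at $\theta^{\omega(a)}$. Otherwise, since the events $E_a$ are disjoint, (B.2) and (B.3) give

$$P_0(F)\ge\frac1{16R}\sum_aP_a(F\cap E_a)\ge\frac1{16}\Big(\frac12-\frac14\Big)=\frac1{64}.$$

The lemma then holds at $\theta=0$. □

## APPENDIX C: PROOF OF ASYMPTOTIC NORMALITY

The following lemma holds for every schedule. It is proved after the theorem, together with Lemma 1.

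**Lemma 5.** *Let $g\in[0,b]^n$ be $\mathcal F_\tau$-measurable and let $\ell>0$. Conditionally on $\mathcal F_\tau$, with probability at least $1-2e^{-\ell}$,*

$$|g^\top(\Pi u-u)|\le4M^2\|g\|\sqrt{\eta\ell}+16M^3\eta b\ell.$$

**C.1. Proof of Theorem 2.4.** Fix a subject $a$, and let $t_a$ be the number of its main games. In this proof, sums over $t$ run over those games, oriented so that $i_t=a$. Put

$$\beta_t=c_t(u_a+u_{j_t})\in[M^{-2},M^2],\qquad S_a=\sum_t\beta_t\varepsilon_t,\qquad S_a'=u_a\sum_tc_t\varepsilon_t.$$

Let $Y_a$ be the denominator in (2.3). Let $g_j$ be the sum of $c_t$ over the main games in which $a$ beat $j$, so that $\tilde u_aY_a=g^\top\Pi\mathbf1$.

The quantity $(u_a+u_{j_t})\varepsilon_t$ equals $u_{j_t}$ after a win and $-u_a$ after a loss. Hence $g^\top u-u_aY_a=S_a$, and

$$u_aY_a\Big(\frac{\tilde u_a}{u_a}-1\Big)=S_a+g^\top(\Pi u-u)+g^\top\Pi(\mathbf1-u),\qquad u_aY_a=\sum_t\beta_tw_t-S_a'. \tag{C.1}$$

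The coordinates of $\mathbf1-u$ sum to zero, and their positive parts sum to at most $n$. Under Condition B, each coordinate of $\Pi(\mathbf1-u)$ is therefore at most $nN^{-2}\le1/N$ in absolute value. Since $\sum_jg_j\le MN/2$, we obtain $|g^\top\Pi(\mathbf1-u)|\le M/2$.

If no pair has more than $T$ main games, then $0\le g_j\le MT/2$ and $\|g\|^2\le M^2Tt_a/4$. Lemma 5 gives, with conditional probability at least $1-2e^{-\ell}$,

$$|g^\top(\Pi u-u)|\le C\big(\sqrt{\eta Tt_a\ell}+\eta T\ell\big). \tag{C.2}$$

(i) The sums $S_a$ and $S_a'$ are martingales with bounded increments. Apply Azuma's inequality to the first $l$ games of $a$, with a union bound over $a$ and $l\le N$. With probability tending to one,

$$|S_a|+|S_a'|\le C\sqrt{t_a\log n}\quad\text{for all }a.$$

Since $\sum_t\beta_tw_t\ge ct_a$ and $t_a\ge d\gg\log n$, it follows that $u_aY_a\ge ct_a/2$ for all $a$. Use (C.2) with $\ell=2\log n$ for every $a$. Then (C.1) gives $|\tilde u_a/u_a-1|\le C\sqrt{\log n/t_a}$ for all $a$, with probability tending to one.

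(ii) Let $a<k$. Since $t_a/(4M)\le v_{aa}\le t_a/4$, we have $t_a=O_p(\nu_a)$ and $\nu_a\ge cd$ for large $n$. The consistency of the pilot gives $\max_t|\beta_t-1|=o_p(1)$. Hence $u_aY_a/\nu_a\to1$ in probability.

Because $\eta T\to0$, (C.2) with $\ell$ fixed and arbitrarily large shows that $g^\top(\Pi u-u)=o_p(\sqrt{\nu_a})$. Therefore

$$\sqrt{v_{aa}}\,(\tilde u_a/u_a-1)=(1+o_p(1))\,S_a/\sqrt{\nu_a}+o_p(1).$$

The increments of $S_a/\sqrt{\nu_a}$ tend to zero uniformly. Its predictable variation is $\sum_t\beta_t^2w_t/\nu_a$, which tends to one in probability. Only games between $a$ and $a'$ contribute to the predictable covariation of $S_a$ and $S_{a'}$, which is thus $O_p(T)=o_p(\sqrt{\nu_a\nu_{a'}})$.

A martingale array with uniformly vanishing increments, whose predictable variation converges in probability to a constant, is asymptotically centered normal with that variance (Hall and Heyde (1980), Chapter 3). The Cramér–Wold device completes the proof. □

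**C.2. Proof of Lemma 5.** Put $h_\tau=g$ and $h_t^\top=h_{t-1}^\top A_t$. This recursion runs *forwards* in time. In game $t$, the loser's coordinate moves a fraction $\eta$ of the way towards the winner's. Thus $h_t$ is $\mathcal F_t$-measurable and stays in $[0,b]^n$. Define

$$m_t=\sum_iu_ih_{t,i},\qquad Q_t=\sum_iu_ih_{t,i}^2,\qquad z_t=\nabla_th_{t-1},\qquad\zeta_t=(u_{i_t}+u_{j_t})\varepsilon_t.$$

The final value of $m_t$ is $g^\top\Pi u$. Also $|\zeta_t|\le M$ and $E(\zeta_t\mid\mathcal F_{t-1})=0$. Checking the two possible outcomes of game $t$ gives

$$m_t-m_{t-1}=\eta z_t\zeta_t,$$

$$Q_t-Q_{t-1}=\eta z_t(h_{t-1,i_t}+h_{t-1,j_t})\zeta_t-\eta(1-\eta)u_{\mathrm{lose}(t)}z_t^2. \tag{C.3}$$

The last term is at most $-\eta z_t^2/(2M)$.

Let $|\beta|\le1/(8M^3\eta b)$ and $\alpha=4M^3\eta\beta^2$, so that $2\alpha b\le|\beta|$. In the increment of $\beta m_t+\alpha Q_t$, the coefficient of $\zeta_t$ is predictable and at most $2|\beta|\eta|z_t|$ in absolute value. By Hoeffding's lemma, the conditional expectation of the exponential of this increment is at most

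$$\exp\{2M^2\beta^2\eta^2z_t^2-\alpha\eta z_t^2/(2M)\}=1.$$

Since $Q_t\ge0$ and $Q_\tau\le M\|g\|^2$,

$$E\big[\exp\{\beta g^\top(\Pi u-u)\}\mid\mathcal F_\tau\big]\le\exp\{4M^4\eta\beta^2\|g\|^2\}.$$

The claim is trivial if $g=0$. Otherwise apply Markov's inequality with both signs of $\beta$ and

$$|\beta|=\min\big\{\sqrt{\ell/\eta}\,/(2M^2\|g\|),\ 1/(8M^3\eta b)\big\}.\qquad\square$$

**C.3. Proof of Lemma 1.** Use the recursion of Section C.2 with $g=e_a$. Its final value is row $a$ of $\Pi$. Put $W(h)=\min_{y\in\mathbb R}\sum_iu_i(h_i-y)^2$.

Consider one period, with initial vector $h$ and final vector $h'$. Expectations below are conditional on the history before the period, and sums run over its games. The recursion commutes with adding a constant to all coordinates. We may therefore apply (C.3) after subtracting the minimizer in $W(h)$, which gives

$$EW(h')\le W(h)-\frac\eta{2M}E\sum_tz_t^2. \tag{C.4}$$

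During the period, coordinate $i$ moves by at most $R_i=\eta\sum_{t:\ i\text{ loses}}|z_t|$. Each subject has at most $r$ games and each game has one loser. Hence

$$\sum_t(z_t-\nabla_th)^2\le2r\sum_iR_i^2\le2r^2\eta^2\sum_tz_t^2=\tfrac12\sum_tz_t^2.$$

By the triangle inequality, $\sum_t(\nabla_th)^2\le3\sum_tz_t^2$. Now (2.4) gives $E\sum_tz_t^2\ge\rho rW(h)/(3M)$, and (C.4) becomes

$$EW(h')\le\{1-\rho/(12M^2)\}W(h).$$

Since $W(e_a)\le M$, the final value of $W$ has expectation at most $MN^{-6}$. Also $(\operatorname{osc}h)^2\le2MW(h)$. By Markov's inequality, row $a$ violates Condition B with probability at most $2M^2N^{-2}$. Sum over the $n\le N$ rows. □

## APPENDIX D: PROOFS OF THE COROLLARIES

**D.1. Proof of Corollary 1.** Relabel the subjects $1,\dots,n=2^k$, so that $u_i=i^{-\alpha}$, and put $A=\alpha/(\alpha-1)$. Consider one tournament, with information form $V_1$.

Let $i<j\le4i$, and let $b$ be the largest power of two not exceeding $\max\{1,n/(16Aj)\}$. With probability $b/(n-1)\ge1/(32Aj)$, subjects $i$ and $j$ are drawn into opposite halves of one sub-bracket of size $2b$.

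Given this event, another subject $l$ is in the half of $i$ with probability $(b-1)/(n-2)$. It then eliminates $i$ with probability at most $\min\{1,(i/l)^\alpha\}$. These minima sum to at most $Ai$. So $i$ fails to win its half with probability at most $1/8$, and the same bound holds for $j$. Thus the two meet with probability at least $c/j$. Their merit ratio is at most $4^\alpha$, whence

$$EV_1(f)\ge c\sum_{i<j\le4i}(f_i-f_j)^2/j.$$

Let $B_0=\{1\}$ and $B_l=\{2^{l-1}+1,\dots,2^l\}$ for $1\le l\le k$. Let $\mu_l$ be the mean of $f$ on $B_l$. Keeping only the pairs in consecutive blocks,

$$EV_1(f)\ge c\sum_{l=0}^k\sum_{i\in B_l}(f_i-\mu_l)^2+c\sum_{l<k}2^l(\mu_l-\mu_{l+1})^2.$$

Moreover,

$$2^{l/2}|\mu_l-\mu_k|\le\sum_{l\le p<k}2^{-(p-l)/2}\,2^{p/2}|\mu_p-\mu_{p+1}|.$$

Young's convolution inequality gives $\sum_l2^l(\mu_l-\mu_k)^2\le12\sum_{l<k}2^l(\mu_l-\mu_{l+1})^2$. Therefore $EV_1(f)\ge c\sum_i(f_i-\mu_k)^2$, and $EV_1$ has spectral gap at least $c$.

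We use the matrix Chernoff inequality of Tropp (2012). For a sum of independent positive semidefinite matrices of dimension at most $n$ and norm at most $R$, whose mean has least eigenvalue at least $\mu$, the least eigenvalue is below $\mu/2$ with probability at most $ne^{-\mu/(8R)}$.

Nobody plays more than $k$ games in a tournament, so we may take $R=k/2$ and $\mu=cm$ on the orthogonal complement of $\mathbf1$. Thus $\lambda\ge cm/2$ with probability tending to one. Apply Theorem 2.1 with $N=mn$. □

**D.2. Proof of Corollary 2.** Let $r$ be the least multiple of $r_0$ exceeding $\sqrt{Td/\log n}$. Take $\eta=1/(2r)$ and $J=\lceil72M^2\rho^{-1}\log N\rceil$. By the tower property, any $r/r_0$ consecutive blocks form a period satisfying (2.4). Also

$$\eta T\to0,\qquad T/d\to0,\qquad Jr=o(d),\qquad Jr/\log n\to\infty.$$

Apply Lemma 1 and Theorem 2.4(i) to the first $2Jr$ rounds, split equally into a main and a closing part, with pilot $\mathbf1$. Truncating the result to $[1/M,M]$ gives a uniformly consistent pilot $\bar u$.

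Now use the last $Jr$ rounds as the closing part, and the rounds in between as the main part. Lemma 1 and Theorem 2.4 apply again. The rounds outside the main part contribute $o(d)$ to $v_{ii}$, while $v_{ii}\ge d/(4M)$. □

**D.3. Proof of Corollary 3.** Take $N=n^2$. A uniformly random round satisfies (2.4) with $r=\rho=1$. The first claim therefore follows from Lemma 1 and Theorem 2.4(i), with $T=1$ and the added rounds as the closing part.

Let $\hat\theta$ and $\hat\theta'$ be the MLEs before and after the added rounds. By Theorem 2.3(i), with probability tending to one, $\hat\theta$ exists and $\operatorname{osc}\hat\theta=O(1)$. Then $\hat\theta'$ exists too, since adding games preserves Condition A.

Subtract the two systems of likelihood equations. The hypothesis of Lemma 3 then holds on the original comparison graph, with $b=\lceil C\log n\rceil$. Hence

$$\operatorname{osc}(\hat\theta'-\hat\theta)\le\frac{C(\log n)^2}{d\log d}=o(\Delta_n).$$

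Apply Theorem 2.3(ii) to the estimator $\hat\theta_0-\hat\theta_1$, and note that $\min\{1,\Delta_n\}\ge c\Delta_n$. □
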